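# Near-Proportional Fairness for Combinatorial Optimization: From Existence to Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial problem need not have a proportionally fair (PF) solution. One therefore seeks *near-PF solutions*, which satisfy the PF inequality up to a factor $1+\epsilon$ and an additive slack, measured in units of the largest coefficient. We characterize the problems that admit such solutions with slack polynomial in $1/\epsilon$. The objectives are linear and nonnegative, the variables are binary, and the feasible sets are downward closed and form a class that is closed under fixing variables.

Suppose first that the class is also closed under disjoint unions. For every $c\ge0$, slack $O(\epsilon^{-c})$ is attainable independently of the number of objectives if and only if local search with exchanges of $O(\epsilon^{-c})$ elements gives a $(1+\epsilon)$-approximation for one linear objective. Existence alone thus yields an algorithm: for fixed $\epsilon$, slack of the same order is reached in polynomial time using only feasibility tests. Existence with slack $\alpha(\epsilon)$ still implies polynomial-time computation with bounded slack whenever $\ln\alpha$ is integrable. This condition is sharp up to a factor $O(\epsilon^{-2})$ in the slack.

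Without assuming disjoint unions, we show that polynomial slack for two objectives implies slack $k\cdot\mathrm{poly}(1/\epsilon)$ for $k$ objectives. For fixed $k$ and $\epsilon$, such a solution can be found in time $2^{n^{o(1)}}$ on $n$ variables, and in polynomial time if the positive coefficients of each objective have bounded ratio. In general, $n^{\Omega(\log n)}$ feasibility tests can be necessary.

**Keywords:** Multi-Objective Combinatorial Optimization · Proportional Fairness · Nash Bargaining Solution · Independence Systems · Local Search

## 1 Introduction

Proportional fairness (PF) is a standard way of balancing efficiency against equity in rate control, resource allocation and collective choice [1], [2]. A solution is PF if no other feasible solution changes the objectives by relative amounts with a positive sum. When the set of attainable objective values is compact and convex, the Nash bargaining solution [3] has this property. When it is discrete, there may be no PF solution.

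Nguyen, Baiou, Nguyen and Vo [4] studied PF for bi-objective combinatorial maximization. Their algorithm finds the PF solution, or reports that there is none, with a logarithmic number of calls to a weighted-sum problem and a max-min problem. They proposed two further directions: the complexity of the case of linear objectives and binary variables, and the fast computation of a near-PF solution when no PF solution exists.

We treat these two directions together, for any number of objectives. We relax the PF inequality by a factor $1+\epsilon$ and by an additive *slack* that does not depend on the size of the instance. Which problems always have such solutions, and when can the solutions be found?

The closest earlier work is that of Fain, Munagala and Shah [5] on the core for indivisible public goods, a notion implied by PF. By local search on a smoothed Nash product, they obtain constant additive error for matroids and additive error $O(1/\epsilon)$ for matchings. They also treat packing constraints with large right-hand sides, and show that general packing constraints allow no nontrivial guarantee. Mavrov, Munagala and Shen [6] handle arbitrary constraints with a different notion of core and a constant multiplicative loss. For a fixed number of objectives, approximation schemes are known for matroids, matchings and matroid intersection [7], [8]. The schemes in [5], [7], [8] all start from a known structure of the feasible set. We know of no earlier condition that is both necessary and sufficient.

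We show that the structure can be recovered from the existence of near-PF solutions. Our results concern classes of downward-closed feasible sets that are closed under fixing variables.

- If the class is also closed under disjoint unions, then slack $O(\epsilon^{-c})$ for arbitrarily many objectives is equivalent to local search radius $O(\epsilon^{-c})$ for one objective (Theorem 1). Consequently, for fixed $\epsilon$, local search on the smoothed Nash product matches every such existence theorem up to a constant factor, in polynomial time (Corollary 1).
- Polynomial slack for two objectives is equivalent to slack $k\cdot\mathrm{poly}(1/\epsilon)$ for $k$ objectives, and to the existence of improving exchanges of small *weight* (Theorem 2). Ordinary local search can fail here. For fixed $k$ and $\epsilon$, a nested search takes time $2^{n^{o(1)}}$, and polynomial time when coefficient ratios are bounded (Theorem 4).
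- Existence with slack $\exp(\epsilon^{-c})$ for arbitrarily many objectives guarantees polynomial time in the first setting if $c<1$, but slack $\exp(O(1/\epsilon))$ does not. In the second setting even constant slack does not guarantee polynomial time for unrestricted coefficients. Both lower bounds count feasibility tests (Theorems 5 and 6).

Several ideas come from elsewhere. The passage from local search to fairness abstracts the argument of [5], and our contribution is the converse. Splitting recursively with summable losses is familiar from separator-based analyses of local search [9], [10], and here a fair solution takes the place of the separator. Bansal's algorithm for hereditary discrepancy [11] is an earlier case in which hereditary existence leads to computation. The invariant of our nested search is the kind of guarantee given by certified algorithms [12], and our lower bounds use hidden sets as in [13].

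Section 2 proves the characterizations and Section 3 gives the algorithms. Section 4 determines the optimal slack for some classical problems and states the lower bounds. Section 5 concludes.

## 2 Characterization of the problems with near-PF solutions

### 2.1 Definitions

A *system* is a nonempty family $\mathcal I$ of *feasible* subsets of a set $E$ of $n$ elements, closed under taking subsets. An *objective* is a map $u:E\to[0,1]$, extended by $u(S)=\sum_{e\in S}u(e)$. We consider
$$\max_{S\in\mathcal I}\ (u_1(S),\dots,u_k(S)).$$
For $\epsilon\ge0$ and $a>0$, a set $X\in\mathcal I$ is an *$(\epsilon,a)$-PF solution* if
$$\frac1k\sum_{i=1}^k\frac{u_i(Y)}{u_i(X)+a}\le1+\epsilon,\qquad\forall Y\in\mathcal I.\tag{1}$$
With $k=2$ and $\epsilon=a=0$, this is the PF inequality of [4]. Summing over a coalition shows that (1) places $X$ in the $(\epsilon,(1+\epsilon)a)$-core of [5].

Enlarging $X$ preserves (1). A family such as the spanning trees of a graph can therefore be replaced by its downward closure, to which our assumptions and feasibility tests then refer. Bottleneck objectives, also considered in [4], are not covered.

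For $T\in\mathcal I$ and $F\subseteq E\setminus T$, the system $\{S\subseteq F:S\cup T\in\mathcal I\}$ is a *minor* of $\mathcal I$. It results from fixing the variables outside $F$. The *direct sum* of systems on disjoint ground sets consists of the unions of one feasible set from each. We identify isomorphic systems and disregard elements that lie in no feasible set.

Let $\alpha:(0,1]\to[1,\infty)$ be nonincreasing. A class $\mathcal C$ of systems has *slack $\alpha$ for $k$ objectives* if every member, with any $k$ objectives, has an $(\epsilon,\alpha(\epsilon))$-PF solution for every $\epsilon\in(0,1]$. It has *uniform slack* $\alpha$ if this holds for all $k$.

The next two notions involve only one objective. A class has *radius $t$ at accuracy $\delta$* if the following holds for every member $\mathcal I$ and every $w:E\to[0,1]$: whenever $S,Z\in\mathcal I$ and $w(Z)>(1+\delta)w(S)$, there is $S'\in\mathcal I$ with
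$$w(S')>w(S)\quad\text{and}\quad|S\triangle S'|\le t.$$
It has *weight radius $t$ at accuracy $\delta$* if the same holds with $w(S\triangle S')\le t$ in place of $|S\triangle S'|\le t$. We always take $t\ge1$.

An *exchange* of $S\in\mathcal I$ is a pair $(A,B)$ with $A\subseteq S$, $B\subseteq E\setminus S$ and $(S\setminus A)\cup B\in\mathcal I$. A *sub-exchange* is an exchange $(A',B')$ of $S$ with $A'\subseteq A$ and $B'\subseteq B$. Let $\mathcal M(A,B)$ be the minor with $T=S\setminus A$ and $F=A\cup B$. It contains $A$ and $B$, and its feasible sets $X$ correspond to the sub-exchanges $(A\setminus X,B\cap X)$.

Finally, we call $\alpha$ *moderate* if $\int_0^1\ln\alpha(x)\,dx<\infty$, and we then put
$$\hat\epsilon=\int_0^\epsilon\Big(1+\ln\frac{\alpha(x)}{\alpha(\epsilon)}\Big)dx .$$
We have $\hat\epsilon\ge\epsilon$, and $\hat\epsilon\to0$ as $\epsilon\to0$. If $\alpha(x)=Cx^{-c}$, then $\hat\epsilon=(1+c)\epsilon$. Throughout, $K=4000$.

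**Lemma 1.** *If $\alpha$ is moderate and $\epsilon\in(0,1]$, there are $\epsilon_0,\epsilon_1,\ldots\in(0,\epsilon]$ such that $\alpha(\epsilon_i)\le1.01^i\alpha(\epsilon)$ and $\sum_i\epsilon_i\le102\,\hat\epsilon$.*

*Proof.* The points $x\in(0,\epsilon]$ with $\alpha(x)>1.01^i\alpha(\epsilon)$ form an initial interval, of length $\ell_i$ say. A point $x$ lies in at most $1+101\ln(\alpha(x)/\alpha(\epsilon))$ of these intervals, so $\sum_i\ell_i\le101\hat\epsilon$. Take $\epsilon_i=\min\{\epsilon,\ \ell_i+2^{-i-1}\epsilon\}$. □

### 2.2 Arbitrarily many objectives

**Theorem 1.** *Let $\mathcal C$ be closed under minors and direct sums.*

1. *If $\mathcal C$ has a moderate uniform slack $\alpha$ and $K\hat\epsilon\le1$, then $\mathcal C$ has radius $K\alpha(1)\alpha(\epsilon)$ at accuracy $K\hat\epsilon$.*
2. *For every $c\ge0$, the class $\mathcal C$ has uniform slack $O(\epsilon^{-c})$ if and only if it has radius $O(\epsilon^{-c})$ at every accuracy $\epsilon\in(0,1]$.*

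We need two lemmas. The first controls how many elements an exchange has to add. An *$r$-star* is the system with one center and $r$ leaves whose feasible sets are the center alone and all sets of leaves.

**Lemma 2.** *(a) The direct sum of $r$ copies of the $r$-star carries $2r$ objectives for which a $(1,a)$-PF solution exists only if $r\le20a$.*

*(b) Let $\mathcal C$ be closed under minors and direct sums, with uniform slack $\alpha$. If $(A,B)$ is an exchange of $S$ in a member of $\mathcal C$ and $|B|>20\alpha(1)|A|$, then $S\cup\{e\}$ is feasible for some $e\in B$.*

*Proof.* (a) Let $r$ objectives each count all the centers. For each star, let one further objective count its leaves. Suppose that a $(1,a)$-PF solution contains $s$ centers. Applying (1) to the set of all centers and to the set of all leaves gives
$$\frac12\cdot\frac r{s+a}\le2\qquad\text{and}\qquad\frac s{2r}\cdot\frac ra\le2 .$$
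Hence $s\le4a$ and $r\le20a$.

(b) Start from $J=(S\setminus A)\cup B$ and insert the elements $e\in A$ one at a time. Before each insertion, delete an inclusion-minimal set $R\subseteq J\cap B$ for which $(J\setminus R)\cup\{e\}$ is feasible. Such a set exists because $(J\setminus B)\cup\{e\}\subseteq S$. By minimality, the minor with $T=J\setminus R$ and $F=R\cup\{e\}$ is an $|R|$-star. Thus $|R|\le20\alpha(1)$ by (a), and some element of $B$ is never deleted. □

The second lemma is the main step. It shrinks the number of elements that an exchange removes, while nearly preserving the ratio of cost to gain.

**Lemma 3.** *Let $\mathcal C$ be closed under minors and direct sums, with uniform slack $\alpha$, and let $0<\epsilon\le1/30$. Let $(A,B)$ be an exchange in a member of $\mathcal C$ with $B\ne\emptyset$ and $|A|\ge100\alpha(\epsilon)$, and let $w>0$ on $A\cup B$. Then some sub-exchange $(A',B')$ with $B'\neq\emptyset$ satisfies*
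$$|A'|\le0.99|A|\qquad\text{and}\qquad\frac{w(A')}{w(B')}\le(1+15\epsilon)\frac{w(A)}{w(B)} .$$

*Proof.* Among the sub-exchanges that add at least one element, choose $(A^*,B^*)$ minimizing $\rho=w(A^*)/w(B^*)$. If $A^*=\emptyset$, we are done. Otherwise define two objectives on $\mathcal M=\mathcal M(A^*,B^*)$ by
$$p(X)=\frac{w(X\cap A^*)}{w(A^*)},\qquad q(X)=\frac{w(X\cap B^*)}{w(B^*)} .$$
When $q(X)>0$, the sub-exchange given by $X$ has ratio $\rho\,(1-p(X))/q(X)$. The minimality of $\rho$ therefore gives
$$p(X)+q(X)\le1,\qquad\forall X\in\mathcal M.\tag{2}$$

Put $a=\alpha(\epsilon)$ and $m=\lceil1/\epsilon\rceil$. Take the direct sum of $N\ge2am$ copies of $\mathcal M$, and write its feasible sets as $(X_1,\dots,X_N)$. Give it the following $(2m+1)N$ objectives:

- $mN$ copies of $\sum_jp(X_j)$;
- $mN$ copies of $\sum_jq(X_j)$;
- for each $j$, one copy of $|X_j\cap A^*|$.

Let $(X_1,\dots,X_N)$ be an $(\epsilon,a)$-PF solution, and set
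$$\bar p=\frac{a+\sum_jp(X_j)}N,\qquad\bar q=\frac{a+\sum_jq(X_j)}N,\qquad c_j=\frac{|A^*|}{|X_j\cap A^*|+a}.$$
Apply (1) to $(A^*,\dots,A^*)$ and to $(B^*,\dots,B^*)$. Since $(2m+1)(1+\epsilon)\le2m+4$, we obtain
$$\frac m{\bar p}+\frac1N\sum_jc_j\le2m+4,\qquad\frac m{\bar q}\le2m+4.\tag{3}$$
By (2), $\bar p+\bar q\le1+1/m$. Hence
$$\frac m{\bar p}+\frac m{\bar q}\ge\frac{4m}{\bar p+\bar q}\ge4m-4 .$$
Adding the inequalities (3) now shows that the average of the $c_j$ is at most $12$. Call $j$ *good* if $c_j\le48$. At most $N/4$ indices are not good.

From (3) we also have $\bar p,\bar q\ge\frac12-\epsilon$. As $a/N\le\epsilon/2$, the averages of $p(X_j)$ and of $q(X_j)$ are both at least $\frac12-\frac32\epsilon$. Together with (2), this yields
$$\sum_{j\text{ good}}q(X_j)\ge\Big(\frac14-\frac32\epsilon\Big)N\ge\frac N5,\qquad\sum_{j\text{ good}}\big(1-p(X_j)-q(X_j)\big)\le3\epsilon N .$$
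The terms of the second sum are nonnegative. So some good $j$ has $q(X_j)>0$ and $1-p(X_j)\le(1+15\epsilon)q(X_j)$. The sub-exchange $(A^*\setminus X_j,B^*\cap X_j)$ has ratio at most $(1+15\epsilon)\rho$. Since $c_j\le48$,
$$|A^*\setminus X_j|\le\tfrac{47}{48}|A^*|+a\le\big(\tfrac{47}{48}+\tfrac1{100}\big)|A|\le0.99|A|.\qquad\square$$

*Proof of Theorem 1.* 1. Let $w(Z)>(1+K\hat\epsilon)w(S)$. Put $A=S\setminus Z$, and let $B$ consist of the elements of $Z\setminus S$ with positive weight. Then $w(B)>(1+K\hat\epsilon)w(A)$. Increase the weights on $A$ slightly, so that they are positive and this inequality still holds. A sub-exchange that improves the new weights also improves the old ones.

While $|A|\ge100\alpha(\epsilon)$, let $i$ be the largest integer with $|A|\ge100\cdot1.01^i\alpha(\epsilon)$. Apply Lemma 3 with the number $\epsilon_i$ of Lemma 1, and replace $(A,B)$ by the resulting sub-exchange. Since $0.99\cdot1.01<1$, the index $i$ strictly decreases. The ratio $w(A)/w(B)$ therefore grows in total by a factor of at most
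$$\prod_i(1+15\epsilon_i)\le e^{1530\hat\epsilon}\le1+K\hat\epsilon .$$
At the end, $w(A)<w(B)$ and $|A|<100\alpha(\epsilon)$. If $|B|\le20\alpha(1)|A|$, this is an improving exchange with at most $2100\alpha(1)\alpha(\epsilon)$ elements. Otherwise, by Lemma 2(b), a single element of positive weight can be added to $S$.

2. $\Longrightarrow$ Apply part 1 with $\alpha(x)=Cx^{-c}$, for which $\hat\epsilon=(1+c)\epsilon$.

$\Longleftarrow$ This follows from Theorem 3 below, whose proof uses nothing from this subsection. □

In particular, such a class has constant uniform slack exactly when local search with some fixed radius solves every linear maximization problem on it to optimality.

### 2.3 Two objectives

**Theorem 2.** *For a class $\mathcal C$ closed under minors, the following are equivalent.*

1. *$\mathcal C$ has slack polynomial in $1/\epsilon$ for two objectives.*
2. *$\mathcal C$ has weight radius polynomial in $1/\delta$ at every accuracy $\delta\in(0,1]$.*
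3. *There is a polynomial $\pi$ such that, for every $k$, $\mathcal C$ has slack $k\,\pi(1/\epsilon)$ for $k$ objectives.*

We first set up a local model of the smoothed Nash product, which is used again in Section 3. Discard the elements on which all objectives vanish. Fix $a\ge1$ and $X\in\mathcal I$, and put
$$\Phi_a(S)=\frac1k\sum_i\ln(u_i(S)+a),\qquad w=\frac1k\sum_i\frac{u_i}{u_i(X)+a},\qquad d(S,Z)=w(S\triangle Z).$$
Thus $0<w(e)\le1/a$. Let $h(s)=2ks^2$ for $s\le\frac1{2k}$, and $h(s)=2s-\frac1{2k}$ otherwise. Define
$$G(Z)=w(Z)-w(X)-h(d(X,Z)).$$

Call $\Psi$ *admissible* if $\Psi=G-\sum_j\gamma_j\,d(\cdot,S_j)$ for some sets $S_j$ and some $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$. The distance to a fixed set is an affine function of the incidence vector. So $\Psi$ extends to a differentiable concave function on $[0,1]^E$, whose partial derivative in $e$ is at most $4w(e)$ in absolute value. Let $g_S(e)$ be its derivative at $S$ in the direction that flips $e$. Since $h'$ is $4k$-Lipschitz,
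$$g_S(S\triangle Z)-2k\,d(S,Z)^2\le\Psi(Z)-\Psi(S)\le g_S(S\triangle Z).\tag{4}$$

**Lemma 4.** *(a) If $G(Z)>0$, then $\Phi_a(Z)-\Phi_a(X)\ge G(Z)$.*

*(b) Let $\Psi=G$ and $\epsilon\in(0,1]$. If $X$ is not $(\epsilon,a)$-PF, then some $Y\in\mathcal I$ has $g_X(X\triangle Y)>\frac\epsilon3d(X,Y)$.*

*Proof.* (a) Write $d=d(X,Z)$. From $G(Z)>0$ we get $h(d)<d$, so $d<\frac1{2k}$. The numbers $r_i=(u_i(Z)-u_i(X))/(u_i(X)+a)$ satisfy $\sum_i|r_i|\le kd<\frac12$. Since $\ln(1+r)\ge r-r^2$ for $|r|\le\frac12$,
$$\Phi_a(Z)-\Phi_a(X)\ge w(Z)-w(X)-kd^2\ge G(Z).$$

(b) Some $Y$ has $w(Y)>1+\epsilon>(1+\epsilon)w(X)$. As $h'(0)=0$,
$$g_X(X\triangle Y)=w(Y)-w(X)>\tfrac\epsilon{2+\epsilon}\big(w(X)+w(Y)\big)\ge\tfrac\epsilon3d(X,Y).\qquad\square$$

**Lemma 5.** *Suppose that the minors of $\mathcal I$ have weight radius $t$ at accuracy $\delta>0$. Let $\Psi$ be admissible and $0\le\theta\le1-2\delta$. Let $S,Z\in\mathcal I$ satisfy $g_S(S\triangle Z)>(\theta+10\delta)d(S,Z)$, and suppose that $w\le\mu\le\delta^2/(12kt)$ on $S\triangle Z$. Then some $Z'\in\mathcal I$ with $\emptyset\ne S\triangle Z'\subseteq S\triangle Z$ satisfies*
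$$d(S,Z')\le6t\mu/\delta\qquad\text{and}\qquad\Psi(Z')-\Psi(S)\ge(\theta+\delta)\,d(S,Z').$$

*Proof.* Put $A=S\setminus Z$, $B=Z\setminus S$ and $f=g_S-(\theta+2\delta)w$. Then $|f|\le5w$ and $f(A\cup B)>8\delta\,d(S,Z)$. Since $2k\cdot6t\mu/\delta\le\delta$, by (4) it suffices to find a sub-exchange with
$$f(A'\cup B')>0\quad\text{and}\quad w(A'\cup B')\le6t\mu/\delta .$$

If $f(e)>0$ for some $e\in A$, take $(\{e\},\emptyset)$. Otherwise let $B_0=\{e\in B:f(e)\ge\delta w(e)\}$. Define $v=\delta w-f$ on $A$ and $v=f$ on $B_0$. Then $\delta w\le v\le6w$, and
$$v(B_0)-v(A)\ge f(A\cup B)-\delta\,d(S,Z)>7\delta\,d(S,Z)\ge\delta\,v(A).$$
Apply the weight radius to $\mathcal M(A,B_0)$ with the objective $v/(6\mu)$. We get a sub-exchange with $v(B')>v(A')$ and $v(A'\cup B')\le6t\mu$. It has $f(A'\cup B')\ge v(B')-v(A')>0$ and $w(A'\cup B')\le6t\mu/\delta$. □

*Proof of Theorem 2.* $1\Longrightarrow2$. Let $\alpha$ be a moderate slack for two objectives, and suppose $\delta=K\hat\epsilon\le1$. We show that $\mathcal C$ has weight radius $5s$ at accuracy $\delta$, where $s=\alpha(\epsilon)/\epsilon$. For $\alpha(x)=Cx^{-c}$ this is the claim.

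Let $w:E\to[0,1]$ and $w(Z)>(1+\delta)w(S)$. Put $A_0=S\setminus Z$, $B_0=Z\setminus S$ and $M_j=2^{-j}w(B_0)$. Then $w(A_0)<(1-\delta/2)M_0$. If $M_0<2s$, the exchange $(A_0,B_0)$ suffices. Otherwise choose $J$ with $s\le M_J<2s$.

For $j=1,\dots,J$, put $\epsilon'=\epsilon_{J-j}$, as in Lemma 1. Equip $\mathcal M(A_{j-1},B_{j-1})$ with the two objectives $w(\cdot\cap A_{j-1})$ and $w(\cdot\cap B_{j-1})$. Let $(A_j,B_j)$ be the sub-exchange given by an $(\epsilon',\alpha(\epsilon'))$-PF solution. Applying (1) to $Y=A_{j-1}$ and $Y=B_{j-1}$ gives
$$w(A_j)\le\frac{1+\epsilon'}2w(A_{j-1})+\alpha(\epsilon'),\qquad w(B_j)\ge\frac{1-\epsilon'}2w(B_{j-1})-\alpha(\epsilon').\tag{5}$$
Let $\xi_j=\sum_{i=1}^j\big(\epsilon_{J-i}+\alpha(\epsilon_{J-i})/M_i\big)$. Since $M_i\ge2^{J-i}s$, Lemma 1 gives
$$\xi_J\le102\hat\epsilon+\epsilon\sum_{i\ge0}0.505^i\le\delta/5 .$$
Induction with (5) now shows that
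$$w(A_j)\le(1-\delta/2+\xi_j)M_j\le M_j,\qquad w(B_j)\ge(1-\xi_j)M_j .$$
Hence $w(B_J)>w(A_J)$. Choose an inclusion-minimal $B'\subseteq B_J$ with $w(B')>w(A_J)$. The improving exchange $(A_J,B')$ has weight at most $2w(A_J)+1\le5s$.

$2\Longrightarrow3$. Let $t$ be a weight radius at accuracy $\delta=\epsilon/30$. Put $a=12kt/\delta^2$, and let $X$ maximize $\Phi_a$. Suppose that $X$ is not $(\epsilon,a)$-PF. Then Lemma 4(b) and Lemma 5, with $\Psi=G$, $\theta=0$ and $\mu=1/a$, give a feasible $Z'$ with $G(Z')>0$. By Lemma 4(a), this contradicts the choice of $X$.

$3\Longrightarrow1$. Take $k=2$. □

The first implication uses only that each of two objectives receives nearly half of its maximum. When this weak guarantee holds in all minors with polynomial slack, it already forces near-PF solutions for every number of objectives.

## 3 Algorithms for determining near-PF solutions

### 3.1 Algorithm construction

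The algorithms access $\mathcal I$ only by testing whether a set is feasible. Time counts these tests and arithmetic operations.

With bounded radius, we can enumerate all small exchanges and improve the smoothed Nash product, as in [5]. With bounded weight radius, an improving exchange may contain very many light elements. We then sort the elements into levels by weight, enumerate the few changes on the heaviest level, and optimize the lighter levels recursively. The recursive call is penalized for moving away from the current solution. This makes its error proportional to the weight of the exchange being sought, which may be far smaller than the weight of the solution.

### 3.2 Algorithm statement and proofs

**Algorithm 1** Near-PF solution from a radius $t$

**Input:** A system $\mathcal I$, objectives $u_1,\dots,u_k$ and a number $t$.
**Output:** A feasible set $X$.

1. $X\leftarrow\emptyset$, $\ \tau\leftarrow1/(n(n+1))$
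2. **while** some $X'\in\mathcal I$ has $|X\triangle X'|\le t$ and $\prod_i\frac{u_i(X')+t+1}{u_i(X)+t+1}>(1+\tau)^k$ **do** $X\leftarrow X'$
3. **return** $X$

**Theorem 3.** *If $\mathcal I$ has radius $t$ at accuracy $\epsilon\ge0$, then Algorithm 1 returns an $(\epsilon,2t+1)$-PF solution in time $k\,n^{O(t)}$.*

*Proof.* Each iteration increases $\Phi_{t+1}$ by more than $\ln(1+\tau)$, and $\Phi_{t+1}$ varies by at most $\ln(n+1)$. So there are $O(n^2\log n)$ iterations.

For the output $X$, define
$$v(e)=\frac1k\sum_i\frac{u_i(e)}{u_i(X)+1}\ \ (e\in X),\qquad v(e)=\frac1k\sum_i\frac{u_i(e)}{u_i(X)+2t+1}\ \ (e\notin X).$$
Consider an exchange $(A,B)$ of $X$ with at most $t$ elements. Removing $A$ lowers $\Phi_{t+1}$ by at most $v(A)$, and then adding $B$ raises it by at least $v(B)$. The stopping rule gives $v(B)-v(A)\le\tau$.

Put $v'=v$ on $X$ and $v'=\max\{v-\tau,0\}$ elsewhere. If such an exchange had $v'(B)>v'(A)$, then $v(B)\ge v'(B)+\tau>v(A)+\tau$, which is impossible. By the definition of the radius, every $Y\in\mathcal I$ therefore satisfies
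$$v(Y)\le v'(Y)+n\tau\le(1+\epsilon)v(X)+n\tau\le(1+\epsilon)\frac n{n+1}+\frac1{n+1}\le1+\epsilon .$$
For $a=2t+1$, the left side of (1) is at most $v(Y)$. □

Theorems 1 and 3 turn existence into computation.

**Corollary 1.** *Let $\mathcal C$ be closed under minors and direct sums, with a moderate uniform slack $\alpha$. For every $\epsilon\in(0,1]$ there is a constant $a$ such that Algorithm 1, with a suitable constant $t$, finds an $(\epsilon,a)$-PF solution in time polynomial in $n$ and $k$. If $\alpha(\epsilon)=O(\epsilon^{-c})$, one can take $a=O(\epsilon^{-c})$.*

Now let $\mathcal C$ satisfy the conditions of Theorem 2. Fix integers $C,c\ge1$ such that $t(\delta)=C\delta^{-c}$ is a weight radius at every accuracy $\delta\in(0,1]$. Let $W$ be the largest ratio between two positive coefficients of the same objective.

We first replace all coefficients smaller than $1/n$ by zero, and discard the elements on which all objectives vanish. If no element remains, we return $\emptyset$. Objective values drop by at most $1$. So if $a\ge1/\epsilon$, an $(\epsilon,a)$-PF solution for the new objectives is $(2\epsilon,a)$-PF for the old ones. Halving $\epsilon$, we may assume that all positive coefficients are at least $1/n$. In particular $W\le n$.

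Set
$$\theta_j=\frac\epsilon{3^j},\qquad\delta_j=\frac{\theta_j}{30},\qquad a=\frac{12k\,t(\delta_1)}{\delta_1^2},\qquad\omega=\frac1{kn(n+a)},$$
$$R=\max\Big\{3^{c+2},\ 2^{\lceil\sqrt{\log_2W}\rceil}\Big\},\qquad T_j=\frac{6R\,t(\delta_j)}{\delta_j}.$$
Given $X$, define $w$, $d$ and $G$ as in Section 2.3, and note that $w\ge\omega$. Partition $E$ into *levels* $E_1,\dots,E_L$ as follows. Let $\mu_j$ be the largest weight of an element outside the earlier levels, and let $E_j$ consist of all such elements of weight greater than $\mu_j/R$. Then
$$\mu_j\le\frac{R^{1-j}}a\le\frac{\delta_j^2}{12k\,t(\delta_j)}.\tag{6}$$
We write $E_{<j}$ for the union of the levels before $E_j$.

**Algorithm 2** Near-PF solution from a weight radius

**Input:** A system $\mathcal I\in\mathcal C$, objectives $u_1,\dots,u_k$ and $\epsilon\in(0,1]$.
**Output:** An $(\epsilon,a)$-PF solution.

1. **procedure** *Improve*$(j,\Psi,S)$
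2. &emsp;**for** each feasible $H\subseteq E_{<j+1}$ that agrees with $S$ on $E_{<j}$ and has $|(H\triangle S)\cap E_j|\le T_j$ **do**
3. &emsp;&emsp;$S'\leftarrow$ *Stabilize*$(j+1,\ \Psi-\theta_{j+1}d(\cdot,S),\ H)$
4. &emsp;&emsp;**if** $\Psi(S')\ge\Psi(S)+\delta_L\omega$ **then return** $S'$
5. &emsp;**return** Null
6. **procedure** *Stabilize*$(j,\Psi,S)$
7. &emsp;**while** $j\le L$ and *Improve*$(j,\Psi,S)$ returns a set $S'$ **do** $S\leftarrow S'$
8. &emsp;**return** $S$
9. $X\leftarrow\emptyset$
10. **while** *Improve*$(1,G,X)$, with $w$, $G$ and the levels computed from $X$, returns a set $X'$ **do** $X\leftarrow X'$
11. **return** $X$

Since $\sum_j\theta_j\le1$, every function passed to these procedures is admissible. A call with index $j$ changes nothing in $E_{<j}$.

**Lemma 6.** *Consider a call with arguments $(j,\Psi,S)$, and let $Z\in\mathcal I$ agree with $S$ on $E_{<j}$.*

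*(a) If $j\le L$ and $g_S(S\triangle Z)>\theta_jd(S,Z)$, then Improve does not return Null.*

*(b) The output $S'$ of Stabilize satisfies $\Psi(Z)\le\Psi(S')+\theta_jd(S',Z)$.*

*Proof.* We use downward induction on $j$. For $j=L+1$ we have $Z=S=S'$, so (b) holds. For $j\le L$, statement (b) follows from (a), applied to the last call of *Improve*, and from the upper bound in (4). It remains to derive (a) for $j$ from (b) for $j+1$.

We have $\theta_j=2\theta_{j+1}+10\delta_j$, and $w\le\mu_j$ on $S\triangle Z$. By (6) and Lemma 5, some feasible $Z'\ne S$ agrees with $S$ on $E_{<j}$ and satisfies
$$d(S,Z')\le6t(\delta_j)\mu_j/\delta_j,\qquad\Psi(Z')\ge\Psi(S)+(2\theta_{j+1}+\delta_j)\,d(S,Z').$$
The elements of $E_j$ weigh more than $\mu_j/R$, so $S$ and $Z'$ differ in at most $T_j$ of them. Unless the procedure has already returned a set, it therefore tries $H=Z'\cap E_{<j+1}$. For the resulting set $S'$, the induction hypothesis and the triangle inequality give
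$$\Psi(Z')-\theta_{j+1}d(Z',S)\le\Psi(S')-\theta_{j+1}d(S',S)+\theta_{j+1}d(S',Z')\le\Psi(S')+\theta_{j+1}d(S,Z').$$
Thus $\Psi(S')\ge\Psi(S)+\delta_jd(S,Z')\ge\Psi(S)+\delta_L\omega$, and $S'$ is returned. □

**Theorem 4.** *Let $\mathcal C$ be closed under minors, with slack polynomial in $1/\epsilon$ for two objectives. For $k$ objectives, Algorithm 2 returns an $(\epsilon,\ k\cdot\mathrm{poly}(1/\epsilon))$-PF solution. For fixed $\mathcal C$, $k$ and $\epsilon$, it takes time*
$$n^{\,2^{O(\sqrt{\log(2W)})}},$$
*where we may assume $W\le n$. This is polynomial for bounded $W$, and is always $2^{n^{o(1)}}$.*

*Proof.* If $X$ is not $(\epsilon,a)$-PF, then Lemmas 4(b) and 6(a) show that the main loop continues. So the output is correct.

An admissible function varies by at most $4w(E)\le4n/a$. Each loop in line 7 therefore has $O(kn^3/\delta_L)$ iterations. By Lemma 4(a), the same bound holds for line 10, with the largest $L$ that occurs, because $\Phi_a$ varies by at most $n/a$. Line 2 tries at most $(n+1)^{T_L}$ sets. The total time is thus $(kn^{T_L}/\delta_L)^{O(L)}$.

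Each $w(e)$ is within a factor $k$ of $\max_iu_i(e)/(u_i(X)+a)$. So the values of $w$ lie in $k$ intervals, each with endpoint ratio at most $kW$. Consecutive numbers $\mu_j$ differ by a factor of at least $R$. Hence
$$L\le k\big(1+\log_R(kW)\big)=O\big(\sqrt{\log(2W)}\big).$$
Finally $T_L=R\,(3^L/\epsilon)^{O(1)}$, which gives the stated time. □

## 4 Study of particular problems

### 4.1 Optimal slack for classical problems

A *ball packing system* consists of the pairwise disjoint subfamilies of a finite family of congruent closed balls in $\mathbb R^D$, with $D$ fixed. All four classes in Table 1 are closed under minors and direct sums. The first row and the upper bound for matchings recover the guarantees of [5] up to constants.

Table 1: Least possible radius and uniform slack as $\epsilon\to0$

| Feasible sets | Radius | Uniform slack |
|---|---|---|
| Independent sets of a matroid, such as forests | $\Theta(1)$ | $\Theta(1)$ |
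| Matchings | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| Common independent sets of two matroids | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| Ball packings in $\mathbb R^D$ | $\Theta(\epsilon^{-D})$ | $\Theta(\epsilon^{-D})$ |

**Proposition 1.** *The bounds in Table 1 hold, and Algorithm 1 attains the stated slacks.*

*Proof. Upper bounds.* By Theorem 3, it suffices to bound the radius. Matroids have radius $2$ at accuracy $0$. For two matroids and a nonnegative linear objective, Lee, Sviridenko and Vondrák [14] prove that a local optimum for exchanges of $O(\ell)$ elements is within a factor $1+1/\ell$ of the optimum.

For the other two classes, let $w(Z)>(1+\epsilon)w(S)$. It suffices to give a weighted family of small exchanges that adds each element of $Z\setminus S$ with total weight $1$, removes each element of $S\setminus Z$ with total weight at most $1+\epsilon$, and changes nothing else. One of these exchanges is then improving.

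For matchings, let $\ell=\lceil1/\epsilon\rceil$. Exchange each component of $S\triangle Z$ with at most $4\ell$ edges as a whole. In the other components, use with weight $1/\ell$ every window of $\ell$ consecutive edges of $Z$, including windows truncated at the ends of a path. Each edge of $S$ is adjacent to at most $\ell+1$ windows.

For balls of diameter $1$, use a randomly shifted grid of side $\ell=4D/\epsilon$, as in [15]. For each cell, add the balls of $Z\setminus S$ centered in it and remove the balls of $S$ that meet them. By volume, this changes $O(\ell^D)$ balls. Each ball of $S$ is removed for at most $(1+2/\ell)^D\le1+\epsilon$ cells in expectation.

*Lower bounds.* The first row is trivial. In a large box of $\mathbb Z^D$, center balls of diameter $1$ at all points with even coordinate sum and at all interior points with odd coordinate sum. Give them weights proportional to $1$ and $1+2\delta$, respectively. The even balls form a solution that is not within $1+\delta$ of the optimum.

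By the Loomis–Whitney inequality [16], a nonempty set $B$ of odd points meets at least $|B|^{1-1/D}$ lines in some coordinate direction. On each such line, $B$ has more neighbors than points. So adding $B$ forces the removal of at least $|B|+|B|^{1-1/D}$ balls, and an improvement requires $|B|>(2\delta)^{-D}$. The radius at accuracy $\delta$ is thus at least $(2\delta)^{-D}$. For $D=1$, this system consists of the matchings of a path, so it also covers the second and third rows.

Now let $\alpha$ be any uniform slack for one of these classes. Taking a minimum with the upper bound, we may assume $\alpha(x)\le Cx^{-D}$. Write $\alpha(\epsilon)=\lambda C\epsilon^{-D}$ with $\lambda\le1$. Then $\hat\epsilon\le(1+D+\ln(1/\lambda))\,\epsilon$. For small $\epsilon$, Theorem 1 gives
$$KC^2\lambda\epsilon^{-D}\ge(2K\hat\epsilon)^{-D}.$$
So $\lambda(1+D+\ln(1/\lambda))^D$ is bounded away from zero, and hence so is $\lambda$. □

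Direct sums of stars separate Theorems 1 and 2. They have weight radius $3$ at accuracy $0$. Indeed, in a star where the solution is not optimal, one can add a leaf, switch to the center, or replace the center by a minimal heavier set of leaves. So Theorem 2 applies. By Lemma 2(a), however, their slack for an even number $k$ of objectives is at least $k/40$. The linear dependence on $k$ in Theorem 2 is therefore optimal, and by Theorem 3 this class has no bounded radius.

### 4.2 Problems whose near-PF solutions are hard to find

The integrability condition in Corollary 1 is the threshold at which existence stops implying computation. Note that multiplying $\alpha$ by $O(\epsilon^{-2})$ does not change whether it is moderate.

**Theorem 5.** *Let $\alpha:(0,1]\to[1,\infty)$ be nonincreasing and not moderate. There is a class closed under minors and direct sums, with uniform slack $O(\alpha(\epsilon)/\epsilon^2)$, that has the following property. For every constant $a$, no randomized algorithm with polynomially many feasibility tests finds a $(1/4,a)$-PF solution with probability at least $1/2$ on every instance. This holds even for two objectives with all coefficients equal to $1$.*

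*Proof.* See Appendix. □

The running time in Theorem 4 cannot be made polynomial for arbitrary coefficients.

**Theorem 6.** *There is a class closed under minors in which any two objectives have a $(0,15)$-PF solution, but in which, for every constant $a$, finding a $(1/4,a)$-PF solution for two objectives with probability at least $1/2$ requires $n^{\Omega(\log n)}$ feasibility tests.*

*Proof.* See Appendix. □

## 5 Conclusion

For nonnegative linear objectives on downward-closed systems, we have characterized the minor-closed classes that admit near-PF solutions with polynomial slack. Two objectives require improving exchanges of bounded weight. Arbitrarily many objectives, in classes closed under direct sums, require exchanges of bounded size, and the slack and the size have the same exponent. In both cases existence yields an algorithm that uses only feasibility tests.

Two questions remain open. For two objectives with unrestricted coefficients, the complexity lies between $n^{\Omega(\log n)}$ and $2^{n^{o(1)}}$, and we do not know whether quasi-polynomial time suffices. We also do not know whether an exact oracle for linear optimization over the minors makes this case polynomial.

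## APPENDIX

### Proof of Theorem 5

*Construction.* Let $\eta(s)$ be the length of $\{x\in(0,1]:\alpha(x)>s\}$. This function is nonincreasing and at most $1$, and $\eta(s)\le\epsilon$ for $s\ge\alpha(\epsilon)$. Moreover,
$$\int_1^\infty\frac{\eta(s)}s\,ds=\int_0^1\ln\alpha(x)\,dx=\infty .$$
For an integer $m\ge1$, define a concave function $\phi$ by $\phi(s)=s$ on $[0,m]$ and
$$\phi'(s)=\max\Big\{\frac12,\ 1-\frac1{100}\int_m^s\frac{\eta(x)}x\,dx\Big\},\qquad s\ge m .$$
Its slope is eventually $1/2$. For $U\subseteq E$ with $|U|=b$, put
$$\mathcal I_U=\{S\subseteq E:\ |S\setminus U|+\phi(|S\cap U|)\le\phi(b)\}.$$
Let $\mathcal C$ consist of the direct sums of minors of these systems, over all $m$, $E$ and $U$. It is closed under both operations.

*Hardness.* Suppose that an algorithm makes $O(n^{m-1})$ tests. Fix $b\ge10a$ with $\phi(b)\le2b/3$, choose $U$ uniformly at random, and let both objectives be cardinality.

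The system $\mathcal I_U$ differs from $\{S:|S|\le\phi(b)\}$ only on sets with $|S|\le2b$ and $|S\cap U|>m$. A fixed set is of this kind with probability at most $(2b^2/n)^m$. Fix the random choices of the algorithm, run it on the second system, and count its output as one more test. By a union bound, all answers agree with those of $\mathcal I_U$ with probability $1-O(1/n)$.

In that event, the output on $\mathcal I_U$ is infeasible or has at most $2b/3$ elements. It is not $(1/4,a)$-PF, because $U$ is feasible and $b/(2b/3+a)>5/4$.

*Existence.* Fix $\epsilon\in(0,1]$ and put $r_0=10^5\alpha(\epsilon)/\epsilon^2$. Each summand of a system $\mathcal I\in\mathcal C$ has the form
$$\{S\subseteq F:\ |S\setminus U|+\psi(|S\cap U|)\le r\},\qquad\psi(s)=\phi(s_0+s)-\phi(s_0),$$
and its feasible sets have at most $2r$ elements. We leave the summands with $r\le r_0$ unchanged.

For a summand with $r>r_0$, give each element of $U$ the size $\sigma(e)=\psi'(2r)\in[\frac12,1]$, and every other element the size $1$. Almost everywhere, $|\psi''(s)|\le\eta(s)/(100s)$. Hence, for $0\le s\le2r$,
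$$0\le\psi(s)-\psi'(2r)s\le\int_0^{2r}x|\psi''(x)|\,dx\le\frac{\alpha(\epsilon)+2r\epsilon}{100}\le0.03\,\epsilon r .$$
So every feasible set has size at most $r$, and every set of size at most $r'=(1-0.03\epsilon)r$ is feasible. Replace the summand by the knapsack system $\{S\subseteq F:\sigma(S)\le r'\}$. Let $\mathcal K\subseteq\mathcal I$ be the resulting direct sum.

We claim that if $w\ge0$ and $S\in\mathcal K$ has no improving exchange in $\mathcal K$ with at most $4r_0$ elements, then
$$w(Y)\le(1+\epsilon/3)\,w(S),\qquad\forall Y\in\mathcal I.\tag{7}$$
It suffices to check this in each summand, and it is clear in the unchanged ones. In a knapsack summand with $\sigma(S)\le r'-1$, any element can be added, so $w(Y\setminus S)=0$.

Suppose then that $\sigma(S)>r'-1$, and put $q=1+100/\epsilon$. Order $S$ by increasing density $w/\sigma$, and let $A$ be the shortest initial segment with $\sigma(A)\ge q$. Put $\rho=w(A)/\sigma(A)$. Then $\sigma(A)\le q+1$ and $\rho\le w(S)/(r'-1)$.

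Split $Y\setminus S$ into groups of size at most $q$, all but one of size more than $q-1$. Exchanging $A$ for one group is feasible and changes at most $4q+2\le4r_0$ elements. Each group therefore weighs at most $w(A)$. The elements of $S\setminus A$ have density at least $\rho$. Consequently,
$$w(Y\setminus S)\le\rho(q+1)\Big(\frac{\sigma(Y\setminus S)}{q-1}+1\Big),\qquad w(S\setminus Y)\ge\rho\big(\sigma(S\setminus Y)-q-1\big).$$
Subtracting gives
$$w(Y)-w(S)\le\rho\Big(r-r'+\frac{2r}{q-1}+2q+3\Big)\le\frac{w(S)}{0.9r}\cdot0.06\,\epsilon r,$$
which proves (7).

By (7), $\mathcal K$ has radius $4r_0$ at accuracy $\epsilon/3$. For any objectives, Theorem 3 gives an $(\epsilon/3,8r_0+1)$-PF solution $X$ of $\mathcal K$. The left side of (1) is a nonnegative linear function of $Y$. Applying (7) to its maximizer over $\mathcal K$ bounds its maximum over $\mathcal I$ by $(1+\epsilon/3)^2\le1+\epsilon$. So $X$ is $(\epsilon,8r_0+1)$-PF in $\mathcal I$. □

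### Proof of Theorem 6

*Construction.* Let $L$ be even. Take disjoint layers $E_1,\dots,E_L$ of $2^{10L}$ elements each, and let $w=2^{-j}$ on $E_j$. Choose $U_j\subseteq E_j$ with $|U_j|=2^j$. For a vector $z\ge0$, put
$$\Lambda(z)=w\cdot z-\frac12\min_{|J|=L/2}\ \sum_{j\in J}2^{-j}z(U_j),$$
where $J\subseteq\{1,\dots,L\}$. This function is convex. It depends only on the sums of $z$ over the *blocks* $U_j$ and $E_j\setminus U_j$. It increases in each block sum of layer $j$ at a rate between $2^{-j-1}$ and $2^{-j}$.

Identify sets with their incidence vectors, and let $\mathcal I=\{S:\Lambda(S)\le3L/4\}$. The class consists of all minors of these systems.

*Hardness.* Choose the sets $U_j$ independently and uniformly, and let both objectives be $w$. The set $\bigcup_jU_j$ is feasible and has weight $L$.

The system $\mathcal I$ differs from $\{S:w(S)\le3L/4\}$ only on sets that have at most $2L2^L$ elements and meet more than $L/2$ of the $U_j$. A fixed set of this cardinality meets $U_j$ with probability at most $2L4^L2^{-10L}\le2^{-6L}$. So it distinguishes the two systems with probability at most $2^{L-3L^2}$.

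As in the previous proof, an algorithm with $2^{L^2}$ tests returns, with probability $1-o(1)$, a set that is infeasible or has weight at most $3L/4$. For $L>20a$, this set is not $(1/4,a)$-PF. Since $n=L2^{10L}$, we have $2^{L^2}=n^{\Omega(\log n)}$.

*Existence.* Consider a minor in which the set $T$ is fixed, with objectives $u_1,u_2$. Let $z^*$ maximize $\sum_i\ln(u_i\cdot z+1)$ over the convex hull of the minor. The first-order condition gives
$$\frac12\sum_i\frac{u_i(Y)}{u_i\cdot z^*+1}\le1$$
for every feasible $Y$. It thus suffices to find a feasible $X$ with $u_i(X)\ge u_i\cdot z^*-14$ for $i=1,2$. By convexity, $\Lambda(T+z^*)\le3L/4$.

Process the layers $j=1,2,\dots$ in order. In layer $j$, decrease coordinates until both block sums reach their integer parts. Let $f_j<2$ be the mass removed, and put $s_j=2s_{j-1}+f_j$ with $s_0=0$. Stop as soon as $s_j\ge4$ or $j=L$, and call the resulting vector $z'$. The total mass removed is at most $s_j<10$.

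Give each block the quota obtained by rounding up its sum under $z'$. If we stopped at $j=L$, the quotas equal these sums. If $j<L$, the removals lowered $\Lambda$ by at least $2^{-j-1}s_j\ge2^{1-j}$. Raising the block sums of the later layers to their quotas increases it by at most $\sum_{i>j}2\cdot2^{-i}\le2^{1-j}$. In both cases, every subset of the ground set of the minor that respects the quotas is feasible.

We finish with the vertex argument used in [8]. Consider the polytope defined by $0\le z\le1$, the quotas, and the two inequalities $u_i\cdot z\ge u_i\cdot z'$. It contains $z'$. Take a vertex, and let $\nu$ be its number of fractional coordinates. The blocks are disjoint, and a tight quota that involves one fractional coordinate involves at least two. Counting tight constraints gives $\nu\le\nu/2+2$, so $\nu\le4$. Rounding these coordinates down yields a feasible $X$ with
$$u_i(X)\ge u_i\cdot z'-4\ge u_i\cdot z^*-14,\qquad i=1,2.\qquad\square$$
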